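# A short regret proof for risk-aware linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-aware linear bandit, the quantity that depends linearly on the action is a statistic elicited by a convex loss, such as an expectile. Saux and Maillard (2023) bounded the regret of an optimistic algorithm for this model, LinUCB-CR, by building a confidence set and moving between local Hessian metrics. In this work, we prove their theorem without the confidence set, the averaged Hessian or the transportation lemma. We follow a single scalar, the Newton decrement of the empirical risk. A Gaussian integral shows that it is small at the true parameter, and monotonicity of the gradient shows that two parameters with small decrement are close. The proof is self-contained, keeps the algorithm and its constants, and needs no condition on the regularization. We also give a short proof of the companion bound for stochastic action sets.

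## 1 INTRODUCTION

In a linear bandit, an agent repeatedly selects a vector and collects a reward whose mean is an unknown linear function of that vector. The usual analysis of optimistic strategies combines a self-normalized deviation bound with a determinant computation (Dani et al., 2008; Abbasi-Yadkori et al., 2011). In generalized linear bandits the estimator has no closed form, and a further layer is commonly added: the Hessian is averaged along the segment from the estimate to the true parameter, then compared with computable matrices (Filippi et al., 2010; Faury et al., 2020).

Saux and Maillard (2023) carried this scheme over to risk measures elicited by a convex loss (see also Saux, 2024, Chapter 5). Their main result, Theorem 1 of their paper, is an explicit regret bound of order $d\sqrt T\log T$ for LinUCB-CR. Its proof passes through a deviation bound for the noise, a confidence set with a parameter-dependent radius, an averaged Hessian, and a lemma that transports local metrics. We are not aware of another proof.

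**Contributions** We show that the additional layer can be removed at no cost in the constants. The projection step of LinUCB-CR minimizes a Newton decrement, and two facts about this scalar suffice: it is small at the true parameter (Proposition 1), and it controls distances (Lemma 1). The regret bound follows (Theorem 1). The whole argument is in Appendices A and B and quotes no result on bandits or self-normalized processes. For stochastic action sets (Theorem 2), a trace inequality replaces the Hilbert space concentration used originally.

The individual tools are known. Gaussian mixtures of supermartingales are from de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011), and we pair them with Ville's inequality as in Lattimore and Szepesvári (2020, Chapter 20). For the square loss, Flynn et al. (2023) already absorb the regularization bias into the mixture. The comparison of the projected estimate with the true parameter goes back to Filippi et al. (2010). Ostrovskii and Bach (2021) localize M-estimators through the decrement at the true parameter. Gradient monotonicity is a standard device of convex optimization, used for confidence bounds by, e.g., Ni and Lai (2026). The final summation is the classical elliptic potential argument.

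**Notations** For a positive definite matrix $P$, we write $\|x\|_P^2=\langle x,Px\rangle$, so that $|\langle x,y\rangle|\le\|x\|_P\|y\|_{P^{-1}}$. The symbol $\preccurlyeq$ is the positive semidefinite order. Given actions $X_1,X_2,\dots$ and $a\ge0$, we set $V_t^a=aI_d+\sum_{s<t}X_sX_s^\top$.

## 2 LINEAR BANDITS WITH A CONVEX LOSS

At each round $t\ge1$, the agent is shown a set $\mathcal X_t\subseteq\mathbb R^d$, possibly chosen adversarially. It plays $X_t\in\mathcal X_t$ and observes $Y_t\in\mathbb R$. The $\sigma$-algebra $\mathcal F_t$ is generated by everything that precedes $Y_t$, including $X_t$.

**Regret** Let $\mathcal L(y,\xi)$ be a loss that is convex in $\xi$, with derivatives $\partial\mathcal L$ and $\partial^2\mathcal L$ in that variable. It elicits the risk measure $\arg\min_\xi\mathbb E[\mathcal L(Y,\xi)]$. In the model, the risk measure of action $x$ is $\langle\theta^*,x\rangle$, where $\theta^*$ is an unknown element of a known set $\Theta\subseteq\mathbb R^d$. The regret is
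$$\mathcal R_T=\sum_{t=1}^T\ \sup_{x\in\mathcal X_t}\langle\theta^*,x-X_t\rangle .$$

**The Algorithm** As in the original work, the optima below and in the projection are taken to exist and to be selected measurably.

> **Algorithm 1: LinUCB-CR** (Saux and Maillard, 2023)
>
> **Input:** $\alpha>0$, projection $\Pi$, bonuses $(\gamma_t)_{t\ge1}$. At each round $t$:
>
> 1. Compute $\hat\theta_t=\arg\min_{\theta\in\mathbb R^d}\sum_{s<t}\mathcal L(Y_s,\langle\theta,X_s\rangle)+\frac\alpha2\|\theta\|_2^2$.
> 2. Set $\bar\theta_t=\Pi(\hat\theta_t)$.
> 3. Play $X_t\in\arg\max_{x\in\mathcal X_t}\langle\bar\theta_t,x\rangle+\gamma_t(x)$.

## 3 ANALYSIS OF LinUCB-CR

We keep the assumptions, the projection and the bonus of Saux and Maillard, and recall each when it is needed.

**Assumption 1 (Curvature).** *For some $0<m\le M$, we have $m\le\partial^2\mathcal L\le M$ everywhere. We write $\kappa=M/m$.*

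In particular, for all $y,\xi,\xi'$,
$$\big(\partial\mathcal L(y,\xi)-\partial\mathcal L(y,\xi')\big)(\xi-\xi')\ge m(\xi-\xi')^2. \tag{1}$$
This includes the expectile loss, if $\partial^2\mathcal L$ is given either one-sided value at $\xi=y$.

The gradient of the empirical risk and the local metric (denoted $F_t^\alpha$ and $H_t^{\kappa\alpha}$ in the original) are
$$F_t(\theta)=\alpha\theta+\sum_{s<t}\partial\mathcal L(Y_s,\langle\theta,X_s\rangle)X_s,$$
$$H_t(\theta)=\kappa\alpha I_d+\sum_{s<t}\partial^2\mathcal L(Y_s,\langle\theta,X_s\rangle)X_sX_s^\top .$$
By Assumption 1, for every $\theta$,
$$U_t:=\kappa\alpha I_d+mV_t^0\ \preccurlyeq\ H_t(\theta)\ \preccurlyeq\ \kappa\,(\alpha I_d+mV_t^0)=:G_t. \tag{2}$$

**The Decrement** We define
$$N_t(\theta)=\|F_t(\theta)\|_{H_t(\theta)^{-1}} .$$
This is the Newton decrement of the empirical risk, except that the Hessian is regularized by $\kappa\alpha$ instead of $\alpha$. The projection of LinUCB-CR at round $t$ is
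$$\Pi(\hat\theta)\in\arg\min_{\theta\in\Theta}\|F_t(\theta)-F_t(\hat\theta)\|_{H_t(\theta)^{-1}} .$$
Since $F_t(\hat\theta_t)=0$, the point $\bar\theta_t$ minimizes $N_t$ over $\Theta$. All we use about it is that
$$N_t(\bar\theta_t)\le N_t(\theta^*). \tag{3}$$

### 3.1 Concentration of the Decrement

Write $g_t=\partial\mathcal L(Y_t,\langle\theta^*,X_t\rangle)$ and $h_t=\partial^2\mathcal L(Y_t,\langle\theta^*,X_t\rangle)$.

**Assumption 2 (Noise).** *For some $R>0$, we have $\mathbb E[e^{ag_t}\mid\mathcal F_t]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$ and $t\ge1$.*

As in the original theorem, $\sigma>0$ denotes any constant such that, for all $\lambda\in\mathbb R^d$ and $t\ge1$,
$$\mathbb E\Big[\exp\Big(\langle\lambda,X_t\rangle g_t-\frac{\sigma^2}2\langle\lambda,X_t\rangle^2h_t\Big)\,\Big|\,\mathcal F_t\Big]\le1. \tag{4}$$
The value $\sigma=R/\sqrt m$ qualifies, because $h_t\ge m$ and $X_t$ is $\mathcal F_t$-measurable.

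**Proposition 1 (Decrement at the True Parameter).** *Let $\delta\in(0,1)$. Under Assumptions 1–2, with probability at least $1-\delta$, for all $t\ge1$,*
$$N_t(\theta^*)^2\le\frac\alpha\kappa\|\theta^*\|_2^2+\sigma^2\Big(2\log\frac1\delta+\log\det\frac{G_t}{\kappa\alpha}\Big).$$

The proof, in Appendix A, observes that $\exp\big(N_t(\theta^*)^2/2\sigma^2\big)\big/\sqrt{\det H_t(\theta^*)}$ is a supermartingale. The regularization bias enters only through its initial value, so noise and bias are never separated.

### 3.2 From Decrements to Distances

The next inequality is deterministic. It takes the place of the averaged Hessian and of the transportation of local metrics.

**Lemma 1 (Decrements Control Distances).** *Under Assumption 1, for all $t\ge1$ and $\theta,\theta'\in\mathbb R^d$,*
$$\|\theta-\theta'\|_{G_t}\le\kappa\big(N_t(\theta)+N_t(\theta')\big).$$

The reason is that one matrix plays two roles: $G_t$ dominates every local metric, while $F_t$ is strongly monotone with respect to $G_t/\kappa$. Local metrics therefore never have to be compared with one another. The proof is a single chain of inequalities, given in Appendix A.

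### 3.3 Regret Analysis

**Assumption 3 (Bounded Parameters).** *Every $\theta\in\Theta$ satisfies $\|\theta\|_2\le S$.*

**Assumption 4 (Bounded Actions).** *Every $x\in\bigcup_t\mathcal X_t$ satisfies $\|x\|_2\le L$.*

**Theorem 1 (Regret of LinUCB-CR).** *Let $\delta\in(0,1)$ and $\alpha>0$. Run Algorithm 1 with the projection above and the bonus $\gamma_t(x)=c_t^\delta\|x\|_{H_t(\bar\theta_t)^{-1}}$, where*
$$c_t^\delta=2\kappa\left(\sigma\sqrt{2\log\frac1\delta+d\log\frac m\alpha+\log\det V_t^{\alpha/m}}+\sqrt{\frac\alpha\kappa}\,S\right).$$
*Under Assumptions 1–4, with probability at least $1-\delta$, for all $T\ge1$,*
$$\mathcal R_T\le2c_T^\delta B_T,\qquad B_T:=\sqrt{\Big(\frac1m+\frac{L^2}{\kappa\alpha}\Big)\,Td\log\Big(1+\frac{mTL^2}{d\kappa\alpha}\Big)} .$$
*Consequently,*
$$\mathcal R_T\le2c_T^\delta\max\Big(\frac1{\sqrt m},\frac L{\sqrt{\kappa\alpha}}\Big)\sqrt{2Td\log\Big(1+\frac{mTL^2}{d\kappa\alpha}\Big)} .$$

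The last display is the bound of Saux and Maillard, who state it for $\alpha\ge\max(1,L^2)$. With the dependence on $\alpha$, $S$ and $\delta$ suppressed as in their statement, it reads $\mathcal R_T=\mathcal O\big(\frac{\kappa\sigma d}{\sqrt m}\sqrt T\log\frac{TL^2}d\big)$. We prove the theorem in Appendix B and compare the two arguments in Table 1.

**Table 1: Steps of the Original Proof and Their Counterparts.**

| Saux and Maillard (2023) | This work |
|---|---|
| Mixture bound for the noise, then a separate bound for the bias | One integral for both |
| Confidence set that must contain both $\theta^*$ and $\bar\theta_t$ | Removed, by (3) |
| Averaged Hessian and vector mean value identity | Removed, by the scalar inequality (1) |
| Transportation lemma, applied at $\theta^*$, at $\bar\theta_t$, and again for the bonus | Removed; only (2) is used, which the original also needs |
| Optimism and a quoted elliptic potential lemma | Same argument, proved in place |

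**Remark 1.** The proof uses (1), (2) and (4), but never the fact that $H_t$ is built from the derivative of $\partial\mathcal L$. We may thus replace the weights $\partial^2\mathcal L$ by the constant $m$ throughout, and take $\kappa=1$ and $\sigma=R/\sqrt m$. Theorem 1 then holds for the modified algorithm, an analogue of GLM-UCB (Filippi et al., 2010), for every differentiable loss satisfying (1). No upper bound on the curvature is needed, whereas the global-metric variant of Saux and Maillard (2023, Appendix E) retains a factor $\sqrt\kappa$.

A factor $\sqrt{\log T}$ can be saved when the actions are sufficiently diverse.

**Assumption 5 (Diverse Actions).** *For some $\rho>0$ and all $t\ge1$, we have $\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]\succcurlyeq\rho L^2I_d$, where $\mathcal F_0$ is trivial.*

**Theorem 2 (Regret with Stochastic Actions).** *Let $t_1=1+\lceil\frac2\rho\log\frac d\delta\rceil$ and $C=B_{t_1}\sqrt{m\rho/8}$. Under Assumptions 1–5, with probability at least $1-2\delta$, the algorithm of Theorem 1 satisfies, for all $T\ge1$,*
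$$\mathcal R_T\le4c_T^\delta\sqrt{\frac{2T}{m\rho}}\Big(1+\frac C{\sqrt T}\Big).$$

This is Theorem 2 of Saux and Maillard, with a different explicit value of the constant $C$. The proof is in Appendix C.

## 4 CONCLUSION

Under bounded curvature, the estimation error of LinUCB-CR is controlled by the chain
$$\|\theta^*-\bar\theta_t\|_{G_t}\le2\kappa N_t(\theta^*)\le c_t^\delta .$$
The first inequality comes from monotonicity of the gradient, and the second from one Gaussian integral. The rest is the same as for the mean criterion. We have not treated the online gradient descent variant of Saux and Maillard, which is a different algorithm and need not satisfy (3).

## A PROOFS OF PROPOSITION 1 AND LEMMA 1

We recall the inequality of Ville (1939). If $(Z_t)_{t\ge1}$ is a nonnegative supermartingale and $Z_1$ is a positive constant, then with probability at least $1-\delta$, we have $Z_t\le Z_1/\delta$ for all $t$. Indeed, the first time $\tau$ at which this fails satisfies $\frac{Z_1}\delta\,\mathbb P(\tau\le n)\le\mathbb E[Z_{\tau\wedge n}]\le Z_1$ for every $n$.

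**Proof of Proposition 1.** Completing the square gives
$$Z_t:=\int_{\mathbb R^d}\exp\Big(\langle\lambda,F_t(\theta^*)\rangle-\frac{\sigma^2}2\|\lambda\|_{H_t(\theta^*)}^2\Big)d\lambda=\Big(\frac{2\pi}{\sigma^2}\Big)^{d/2}\,\frac{\exp\big(N_t(\theta^*)^2/2\sigma^2\big)}{\sqrt{\det H_t(\theta^*)}} .$$
The integrand is $\mathcal F_t$-measurable, and passing from $t$ to $t+1$ multiplies it by the exponential in (4). By Tonelli's theorem, $Z$ is a nonnegative supermartingale. Since $H_1(\theta^*)=\kappa\alpha I_d$, Ville's bound $Z_t\le Z_1/\delta$ reads
$$N_t(\theta^*)^2\le N_1(\theta^*)^2+\sigma^2\Big(2\log\frac1\delta+\log\det\frac{H_t(\theta^*)}{\kappa\alpha}\Big).$$
Finally, $N_1(\theta^*)^2=\frac\alpha\kappa\|\theta^*\|_2^2$ and $H_t(\theta^*)\preccurlyeq G_t$. ∎

**Proof of Lemma 1.** Let $u=\theta-\theta'$. Then
$$\frac1\kappa\|u\|_{G_t}^2=\alpha\|u\|_2^2+m\sum_{s<t}\langle u,X_s\rangle^2\le\langle F_t(\theta)-F_t(\theta'),u\rangle\le\big(N_t(\theta)+N_t(\theta')\big)\|u\|_{G_t}.$$
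The first inequality is (1), applied to each term. The second uses $|\langle F_t(\theta),u\rangle|\le N_t(\theta)\|u\|_{H_t(\theta)}\le N_t(\theta)\|u\|_{G_t}$, and likewise for $\theta'$. If $u\ne0$, divide by $\|u\|_{G_t}$. ∎

## B PROOF OF THEOREM 1

**Optimism** We work on the event of Proposition 1. Since $G_t/(\kappa\alpha)=\frac m\alpha V_t^{\alpha/m}$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$, we have $2\kappa N_t(\theta^*)\le c_t^\delta$ for all $t$. By (2), Lemma 1 and (3),
$$\|\theta^*-\bar\theta_t\|_{H_t(\bar\theta_t)}\le\|\theta^*-\bar\theta_t\|_{G_t}\le2\kappa N_t(\theta^*)\le c_t^\delta .$$
Hence $|\langle\theta^*-\bar\theta_t,x\rangle|\le\gamma_t(x)$ for every $x$. For $x\in\mathcal X_t$, the choice of $X_t$ gives
$$\langle\theta^*,x\rangle\le\langle\bar\theta_t,x\rangle+\gamma_t(x)\le\langle\bar\theta_t,X_t\rangle+\gamma_t(X_t)\le\langle\theta^*,X_t\rangle+2\gamma_t(X_t).$$
As $c_t^\delta$ is nondecreasing in $t$ and $H_t(\bar\theta_t)\succcurlyeq U_t$, we obtain
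$$\mathcal R_T\le2c_T^\delta\sum_{t=1}^T\|X_t\|_{U_t^{-1}} . \tag{5}$$

**Summation** Let $w_t=m\|X_t\|_{U_t^{-1}}^2$, so that $w_t\le mL^2/(\kappa\alpha)$. From $U_{t+1}=U_t+mX_tX_t^\top$ and $\det(I_d+vv^\top)=1+\|v\|_2^2$, we get $\det U_{t+1}=(1+w_t)\det U_t$. Telescoping and applying the AM–GM inequality to the eigenvalues gives
$$\sum_{t=1}^T\log(1+w_t)=\log\det\frac{U_{T+1}}{\kappa\alpha}\le d\log\frac{\operatorname{Tr}U_{T+1}}{d\kappa\alpha}\le d\log\Big(1+\frac{mTL^2}{d\kappa\alpha}\Big).$$
Moreover, $w_t\le(1+w_t)\log(1+w_t)\le\big(1+\frac{mL^2}{\kappa\alpha}\big)\log(1+w_t)$. By Cauchy–Schwarz,
$$\sum_{t=1}^T\|X_t\|_{U_t^{-1}}\le\sqrt{\frac Tm\sum_{t=1}^Tw_t}\le B_T . \tag{6}$$
Together, (5) and (6) give the first bound of the theorem. The second follows from $a+b\le2\max(a,b)$. ∎

For the order of growth, the same AM–GM step gives $\log\det\frac{G_T}{\kappa\alpha}\le d\log\big(1+\frac{mTL^2}{d\alpha}\big)$, so that $c_T^\delta=\mathcal O\big(\kappa\sigma\sqrt{d\log(TL^2/d)}\big)$.

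## C PROOF OF THEOREM 2

We use the trace exponential method of Ahlswede and Winter (2002); see Tropp (2011) for adapted sequences. It rests on the inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$, valid for all real symmetric matrices $A$ and $B$ (Golden, 1965; Thompson, 1965).

**Growth of the Smallest Eigenvalue** Let $\Phi_t=\operatorname{Tr}\exp(-V_t^0/L^2)$, which is $\mathcal F_{t-1}$-measurable. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\exp(-X_tX_t^\top/L^2)\preccurlyeq I_d-X_tX_t^\top/(2L^2)$. The trace inequality and Assumption 5 then give
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1}]\le\operatorname{Tr}\Big(e^{-V_t^0/L^2}\Big(I_d-\frac{\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]}{2L^2}\Big)\Big)\le\Big(1-\frac\rho2\Big)\Phi_t\le e^{-\rho/2}\Phi_t .$$
Thus $e^{\rho(t-1)/2}\Phi_t$ is a nonnegative supermartingale that starts at $d$. We also have $\Phi_t\ge\exp(-\lambda_{\min}(V_t^0)/L^2)$. By Ville's inequality, with probability at least $1-\delta$, for all $t$,
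$$\frac{\lambda_{\min}(V_t^0)}{L^2}\ge\frac{\rho(t-1)}2-\log\frac d\delta\ge\frac{\rho(t-t_1)}2 .$$

**Bounding the Regret** On this event, $\|X_t\|_{U_t^{-1}}^2\le\frac2{m\rho(t-t_1)}$ for every $t>t_1$. We apply the deterministic bound (6) to the first $t_1$ rounds, and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$ to the others. This gives
$$\sum_{t=1}^T\|X_t\|_{U_t^{-1}}\le B_{t_1}+2\sqrt{\frac{2T}{m\rho}} .$$
Inequality (5) holds for all $T$ with probability at least $1-\delta$, and a union bound over the two events proves the theorem. ∎
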